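# Matrix Noise as Regularization in Strongly Monotone Complementarity Problems with Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear complementarity problems, and affine variational inequalities, whose data are jointly Gaussian and whose realizations are strongly monotone. We introduce a deterministic formulation in which the random matrix is replaced by its mean plus a regularization matrix, and all remaining randomness is moved to the constant term. This formulation is always solvable and determines a unique probability law. For bounded noise level, this law is within relative Wasserstein distance $O((v^2\sqrt{n\log n})^{1/6})$ of the law of the scenario solution. Here $v^2\ge 1/(n+1)$ bounds the largest eigenvalue of the covariance of the normalized data, and no pattern of correlations is assumed. Consequently, the formulation gives a decision that minimizes the expected distance to the scenario solutions up to an error of the same order. An example without constraints shows that the condition $v^2\sqrt{n\log n}\to0$ cannot be relaxed to $v^2\sqrt n=O(1)$.

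**Key words.** Stochastic linear complementarity problem; robust solution; regularization; Gaussian comparison; monotone operator

## 1 Introduction

Let $K\subseteq R^n$ be a closed convex set containing the origin. The problem VI$(K,M,q)$ asks for $x\in K$ such that
$$(Mx+q)^T(z-x)\ge0\quad\text{for all }z\in K.$$
For $K=R^n_+$ this is the linear complementarity problem (LCP). Random data $M(\omega),q(\omega)$ then give the stochastic LCP (SLCP)
$$x\ge0,\qquad M(\omega)x+q(\omega)\ge0,\qquad x^T(M(\omega)x+q(\omega))=0 .$$
Write $\bar M=E[M(\omega)]$ and $\bar q=E[q(\omega)]$. A decision usually has to be made before $\omega$ is known. The expected value (EV) formulation [11] solves the problem with data $(\bar M,\bar q)$. The expected residual minimization (ERM) formulation [7] minimizes a mean squared residual.

Chen, Zhang and Fukushima [8] measure the robustness of a decision by its expected distance to the solution sets of the scenarios. For finitely many solvable monotone scenarios, they bound this distance by a multiple of the square root of the ERM objective. Such a bound does not locate the scenario solutions, and so it does not identify the most robust decision. The difficulty comes from the random matrix, which multiplies a solution that itself depends on the matrix.

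We overcome this difficulty for Gaussian data under the following hypothesis.

**Assumption I.** The entries of $M(\omega)$ and $q(\omega)$ are jointly Gaussian, possibly degenerate. Almost surely, $x^TM(\omega)x\ge\|x\|^2$ for all $x$.

Any fixed modulus of strong monotonicity can be made equal to one by scaling the data. Let $x(\omega)$ be the unique solution of VI$(K,M(\omega),q(\omega))$. A Gaussian variable that is bounded below is constant, so $M(\omega)-\bar M$ is skew-symmetric.

Fix a scale $b>0$ with $\|\bar q\|\le b$, put $N=n+1$, and define
$$W=\begin{pmatrix}M(\omega)-\bar M&(q(\omega)-\bar q)/b\\-(q(\omega)-\bar q)^T/b&0\end{pmatrix},\qquad \mathcal S(Y)=E[WYW^T].$$
Let $\sigma$ and $v\ge N^{-1/2}$ satisfy
$$\|E[WW^T]\|\le\sigma^2,\qquad E\langle W,Y\rangle^2\le v^2\|Y\|_F^2\quad\text{for all }Y\in R^{N\times N},\tag{1.1}$$
and set
$$\eta=v^2\sqrt{N\log(2N)},\qquad \mathcal T=\{\Theta\in R^{N\times N}\mid \|2\Theta-I\|\le1\}.$$
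Thus $\sigma$ is the noise level, and $v^2$ bounds the covariance matrix of the entries of $W$.

Given a symmetric positive semi-definite $Q\in R^{N\times N}$ and $\Theta\in\mathcal T$, let $Z\sim\mathcal N(0,\mathcal S(Q))$, and let $Z'$ consist of the first $n$ entries of $Z$. Write the first $n$ rows of $\mathcal S(\Theta)$ as $(\Lambda,\lambda)$, where $\Lambda\in R^{n\times n}$. The matrix $\Lambda$ is positive semi-definite. Let $X$ solve
$$\mathrm{VI}(K,\ \bar M+\Lambda,\ \bar q+b\lambda+Z'),\tag{1.2}$$
and put $\hat X=(X,b)\in R^N$.

• **Self-Consistent (SC) Formulation:** Find $(Q,\Theta)$ such that
$$Q=E[\hat X\hat X^T],\qquad E[\hat XZ^T]=-\Theta\,\mathcal S(Q).\tag{1.3}$$

The matrix in (1.2) is deterministic. By Gaussian integration by parts, $-\Theta$ plays the role of the mean sensitivity of the solution to the constant term.

**Theorem 1.1** *Under Assumption I, the SC formulation has a solution, and all its solutions give the same law of $X$. There is a coupling of $x(\omega)$ and $X$ such that*
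$$E\|x(\omega)-X\|\le C\eta^{1/6}\,b,$$
*where $C$ depends only on $\sigma$.*

The noise level need not be small, and the bound does not involve $K$ or $\|\bar M\|$. Every covariance with $v^2=O(1/n)$ has $\sigma=O(1)$ and $\eta\to0$, however the entries are correlated. Regularization serves in [8] as a tool for proving existence. Theorem 1.1 shows that a suitable regularization, together with vector noise, reproduces the effect of the random matrix.

Three lines of earlier work are close to this result.

- The convex Gaussian min-max theorem [9, 19] replaces a matrix with independent, identically distributed entries by Gaussian vectors. Extensions treat independent blocks of rows [2] and covariances that are sums of a few Kronecker products [15].
- Approximate message passing gives limiting empirical distributions for LCPs arising from Wigner, Wishart and elliptic matrices [3, 10] and from variance profiles [12]. It also handles non-separable maps for the classical Gaussian ensembles [6]. The matrix $\mathcal S(\Theta)$ corresponds to the Onsager term of that literature.
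- For linear equations, (1.3) leads to the matrix Dyson equation [1, 13]. Bandeira, Boedihardjo and van Handel [4] showed that the parameters (1.1) control resolvents of Gaussian matrices with any covariance.

To our knowledge, no earlier comparison theorem for constrained problems allows an unstructured covariance. Our proof borrows from Barbier and Macris [5] the idea of choosing an interpolation path through a differential equation. Its main additional ingredients are a concentration estimate for Jacobians of Lipschitz maps (Lemma 3.1) and an error bound for the SC formulation (Theorem 2.2).

Section 2 proves existence and uniqueness. Section 3 proves the comparison. Section 4 treats robust decisions, merely monotone problems and sharpness.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A positive semi-definite matrix need not be symmetric. For random vectors, $d_1(X,Y)$ is the minimum of $E\|X-Y\|$ over all couplings. By Kantorovich duality it equals the supremum of $Ef(X)-Ef(Y)$ over 1-Lipschitz $f$. The letter $C$ denotes constants that depend only on $\sigma$.

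## 2 Existence of solution

### 2.1 Reduction to a monotone inclusion

Sections 2 and 3 use a more general setting.

**Assumption II.** $A$ is a maximal monotone operator on $R^N$, and $A-I$ is monotone. There are $x^\circ$ and $a^\circ\in A(x^\circ)$ with $\|x^\circ\|,\|a^\circ\|\le b$. The matrix $W$ is centered Gaussian and skew-symmetric, and satisfies (1.1) with $v^2N\ge1$.

For positive semi-definite $P$, let $x[P,p]$ be the unique solution of $0\in A(x)+Px+p$. Strong monotonicity gives
$$\|x[P,p]-z\|\le\|a+Pz+p\|\quad\text{whenever }a\in A(z).\tag{2.1}$$
In particular, $x[P,p]$ is locally Lipschitz in $(P,p)$ and 1-Lipschitz in $p$. The SC formulation now asks for a symmetric positive semi-definite $Q$ and $\Theta\in\mathcal T$ such that
$$X=x[\mathcal S(\Theta),Z],\quad Z\sim\mathcal N(0,\mathcal S(Q)),\quad Q=E[XX^T],\quad E[XZ^T]=-\Theta\mathcal S(Q).\tag{2.2}$$

The setting of Section 1 is recovered by taking for $A$ the map $(x,x_N)\mapsto(\bar Mx+\bar q,x_N)$ plus the normal cone of $K\times\{b\}$, with $x^\circ=(0,b)$ and $a^\circ=(\bar q,0)$. Then $x[W,0]=(x(\omega),b)$, and the vector $X$ in (2.2) is $\hat X$.

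Replacing $A$ by $x\mapsto sA(x/s)$ multiplies $b$, $X$ and $x[W,0]$ by $s$. We therefore take $b=\sqrt N$ in the proofs.

Write $W=\sum_k\xi_kB_k$, with independent standard normal $\xi_k$ and skew-symmetric $B_k$. Put $B(c)=\sum_kc_kB_k$, and let $L(u)$ be the matrix with columns $B_ku$. Then
$$L(u)c=B(c)u,\qquad \mathcal S(Y)=\sum_kB_kYB_k^T,\qquad \mathcal S(uw^T)=L(u)L(w)^T .$$
Also $\mathcal S(Y^T)=\mathcal S(Y)^T$. Skew-symmetry gives
$$w^T\mathcal S(\Theta)u=\operatorname{tr}\big(\Theta\,\mathcal S(uw^T)\big).\tag{2.3}$$

**Lemma 2.1** *The following estimates hold.*

1. $\|B(c)\|_F\le v\|c\|$, $\ \|L(u)\|\le v\|u\|$ *and* $\|L(u)\|_F\le\sigma\|u\|$.
2. $\|\mathcal S(Y)\|\le\sigma^2\|Y\|$, $\ \|\mathcal S(Y)\|_*\le\sigma^2\|Y\|_*$ *and* $\|\mathcal S(Y)\|\le v^2\|Y\|_*$.
3. *If a matrix $J$ has columns $J_j\in R^N$, then* $\sum_j\|\mathcal S(J_ju^T)\|_F^2\le v^2\sigma^2\|J\|^2\|u\|^2$.

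**Proof:** By (1.1), the map $Y\mapsto(\langle B_k,Y\rangle)_k$ has norm at most $v$. Its adjoint is $c\mapsto B(c)$. This gives the first two bounds in part 1, and the third follows from $\|L(u)\|_F^2=E\|Wu\|^2$.

The first bound in part 2 is the Cauchy–Schwarz inequality applied to $\sum_k(B_k^Tw)^TY(B_k^Tu)$. The other two follow from part 1 when $Y$ has rank one, and then from the singular value decomposition.

For part 3, let $c^i$ be the $i$th row of $L(u)$. The sum equals $\sum_i\|B(c^i)J\|_F^2$, which is at most $v^2\|J\|^2\|L(u)\|_F^2$. ∎

The set $\mathcal T$ is compact and convex, contains $0$, and has diameter one in the spectral norm. It consists of the matrices satisfying $\|\Theta u\|^2\le u^T\Theta u$ for all $u$. Hence $\|\Theta\|\le1$, and both $\Theta$ and $\mathcal S(\Theta)$ are positive semi-definite.

Call $A$ *smooth* if it is single-valued and $C^\infty$, and each of its derivatives of positive order is bounded. In that case $x[P,p]$ is $C^\infty$ with polynomially bounded derivatives. Its Jacobian in $p$ is $-R$, where
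$$R=(\nabla A(x)+P)^{-1}\in\mathcal T .$$

**Lemma 2.2** *There are smooth operators $A_m$, with $A_m-I$ monotone, whose solution maps satisfy*
$$\|x_m[P,p]-x[P,p]\|\le c\,(1+\|P\|+\|p\|)^3/m,$$
*where $c$ depends only on $b$. For large $m$, the operator $A_m$ satisfies Assumption II with $2b$ in place of $b$.*

**Proof:** The operator $A_0=A-I$ is maximal monotone by Minty's theorem, since $A$ is onto. Its Yosida approximation with parameter $1/m$ is monotone and Lipschitz, and maps $x+a/m$ to $a$ whenever $a\in A_0(x)$. Mollify this approximation with uniform error at most $1/m$, and add $I$ to obtain $A_m$.

Let $x=x[P,p]$ and $a=-(I+P)x-p\in A_0(x)$. Applying (2.1) to $A_m$ at $z=x+a/m$ gives
$$\|x_m[P,p]-x\|\le\big((2+\|P\|)\|a\|+1\big)/m .$$
The stated estimate follows because (2.1) bounds $\|x\|$ linearly in $\|P\|$ and $\|p\|$. Finally, $A_m$ takes the value $a^\circ$ at $x_m[0,-a^\circ]$, and this point tends to $x^\circ$. ∎

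### 2.2 Solvability

**Theorem 2.1** *Under Assumption II, system (2.2) has a solution with $E\|X\|^2\le Cb^2$.*

**Proof:** First let $A$ be smooth. Fix $r>0$, and consider the compact convex set of pairs $(Q,\Theta)$ with $Q$ symmetric positive semi-definite, $\operatorname{tr}Q\le r$ and $\Theta\in\mathcal T$. Define $X$ and $Z$ by the first two relations of (2.2), and put
$$Q'=E[XX^T],\qquad \kappa=r/\max(r,\operatorname{tr}Q').$$
The map $(Q,\Theta)\mapsto(\kappa Q',E[R])$ is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point, Gaussian integration by parts gives $E[XZ^T]=-\Theta\mathcal S(Q)$. Together with (2.3), this yields
$$E[X^T(\mathcal S(\Theta)X+Z)]=(1-\kappa)\operatorname{tr}(\Theta\mathcal S(Q'))\ge0 .$$
Let $\rho^2=E\|X-x^\circ\|^2$. By strong monotonicity,
$$\rho^2\le-E[(X-x^\circ)^T(\mathcal S(\Theta)X+Z+a^\circ)]\le\sigma^2b(\rho+b)+b\rho .$$
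Thus $\operatorname{tr}Q'\le Cb^2$, independently of $r$. For large $r$ we get $\kappa=1$, and (2.2) holds.

For general $A$, take such solutions $(Q_m,\Theta_m)$ for the operators $A_m$. A subsequence converges to some $(Q,\Theta)$. Let $g$ be a standard Gaussian vector. By Lemma 2.2 and (2.1), along this subsequence
$$X_m=x_m[\mathcal S(\Theta_m),\mathcal S(Q_m)^{1/2}g]\ \to\ X=x[\mathcal S(\Theta),\mathcal S(Q)^{1/2}g]\quad\text{in }L^2.\tag{2.4}$$
All relations in (2.2), and the moment bound, pass to the limit. ∎

### 2.3 An error bound

The next theorem bounds the distance to a solution of (2.2) by the residuals of its two equations.

**Theorem 2.2** *Let Assumption II hold, and let $(Q^*,\Theta^*)$ solve (2.2), with associated vector $X^*$. Let $Q,H$ be symmetric positive semi-definite, and let $\Theta,\Theta'\in\mathcal T$. For independent $Z\sim\mathcal N(0,\mathcal S(Q))$ and $h\sim\mathcal N(0,H)$, put $X=x[\mathcal S(\Theta),Z+h]$ and $Q'=E[XX^T]$. Suppose that*
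$$E[X(Z+h)^T]=-\Theta'(\mathcal S(Q)+H).\tag{2.5}$$
*Define $r_1=\|Q-Q'\|_*$ and $r_2=\|(\Theta-\Theta')\mathcal S(Q')^{1/2}\|_F$. Then there is a coupling with*
$$E\|X-X^*\|^2\le\big(\sigma r_2+\sqrt{\operatorname{tr}H}\big)^2+2\sigma^2\big(r_1+2\sqrt{r_1\operatorname{tr}Q^*}\big).$$

**Proof:** We first choose the coupling. For a matrix $U$ with $\|U\|\le1$, put $\Gamma=Q^{1/2}U(Q^*)^{1/2}$. The block matrix with diagonal blocks $Q,Q^*$ and off-diagonal blocks $\Gamma,\Gamma^T$ is positive semi-definite. It remains so when $\mathcal S$ is applied to each block. Hence we can take $(Z,Z^*)$ jointly Gaussian and independent of $h$, with the required marginals and with $E[Z(Z^*)^T]=\mathcal S(\Gamma)$.

Let $\Gamma'=E[X(X^*)^T]$. Using pseudoinverses, put
$$U'=((Q')^{1/2})^\dagger\,\Gamma'\,((Q^*)^{1/2})^\dagger .$$
The second moment matrix of $(X,X^*)$ is positive semi-definite, so $\|U'\|\le1$ and $\Gamma'=(Q')^{1/2}U'(Q^*)^{1/2}$. The matrices $Q'$ and $Q^*$ do not depend on $U$, so $U\mapsto U'$ is continuous. Choose a fixed point $U$. The Powers–Størmer inequality [18] states that $\|Q^{1/2}-(Q')^{1/2}\|_F^2\le\|Q-Q'\|_*$. Therefore
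$$\|\Gamma-\Gamma'\|_*\le\sqrt{r_1\operatorname{tr}Q^*}.\tag{2.6}$$

Next we apply monotonicity. If a centered vector $Y$ is jointly Gaussian with $Z+h$, then regression on $Z+h$ and (2.5) give $E[XY^T]=-\Theta'E[(Z+h)Y^T]$. The analogous identity holds for $X^*$. With $d=X-X^*$ we obtain
$$E[d^T(Z-Z^*)]=-\operatorname{tr}(\Theta'\mathcal S(Q-\Gamma))+\operatorname{tr}(\Theta^*\mathcal S(\Gamma^T-Q^*)).$$
By (2.3),
$$E[d^T(\mathcal S(\Theta)X-\mathcal S(\Theta^*)X^*)]=\operatorname{tr}(\Theta\mathcal S(Q'-\Gamma'))-\operatorname{tr}(\Theta^*\mathcal S((\Gamma')^T-Q^*)).$$
The sum of the two right-hand sides is
$$\operatorname{tr}((\Theta-\Theta')\mathcal S(Q'-\Gamma'))+\operatorname{tr}(\Theta'\mathcal S(Q'-Q+\Gamma-\Gamma'))+\operatorname{tr}(\Theta^*\mathcal S(\Gamma-\Gamma')^T).\tag{2.7}$$
Strong monotonicity of $A$ shows that (2.7) is at most $-E\|d\|^2-E[d^Th]$.

Put $\rho^2=E\|d\|^2$. Since $\mathcal S(Q'-\Gamma')=E[L(X)L(d)^T]$, the first term of (2.7) has absolute value at most $r_2\sigma\rho$. Lemma 2.1 and (2.6) bound the other two terms. Hence
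$$\rho^2\le\big(\sigma r_2+\sqrt{\operatorname{tr}H}\big)\rho+\sigma^2\big(r_1+2\sqrt{r_1\operatorname{tr}Q^*}\big),$$
which implies the assertion. ∎

Applying the theorem to a second solution, with $H=0$ and $r_1=r_2=0$, gives uniqueness.

**Corollary 2.1** *Under Assumption II, all solutions of (2.2) give the same law of $X$.*

## 3 Regularization

### 3.1 Gaussian estimates

Let $g,g'$ be independent standard Gaussian vectors. We use four standard facts. All functions in them are smooth with polynomially bounded derivatives.

**(G1)** The Poincaré inequality: $E\|F-EF\|_F^2\le E\sum_j\|\partial_jF\|_F^2$ for a vector or matrix function $F(g)$.

**(G2)** [16, Section 1.3] For a matrix function $U(g)$, put $\delta(U)=Ug-\operatorname{div}U$, with the divergence taken row by row. Then $E\langle U,\nabla\psi\rangle=E[\delta(U)^T\psi]$ for vector functions $\psi$, and
$$E\|\delta(U)\|^2\le E\|U\|_F^2+E\sum_j\|\partial_jU\|_F^2 .$$

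**(G3)** [17, Theorem 2.2] For every seminorm $|\cdot|$, we have $E|F-EF|^4\le(\pi/2)^4E|\sum_jg'_j\partial_jF(g)|^4$.

**(G4)** A centered Gaussian $N\times N$ matrix $Y$ satisfies
$$(E\|Y\|^4)^{1/2}\le c\log(2N)\max\{\|E[YY^T]\|,\|E[Y^TY]\|\},$$
with an absolute constant $c$. This follows by integrating the tail bound in [20, Theorem 4.1.1].

The Jacobian of a solution map jumps when the active set changes, so (G1) cannot be applied to it uniformly in the smoothing. The next estimate uses only a Lipschitz bound.

**Lemma 3.1** *Let $T:R^N\to R^N$ be smooth with polynomially bounded derivatives, and suppose that its Jacobian satisfies $\|J\|\le1$. Then, with $T$ and $J$ evaluated at $g$,*
$$E\|\mathcal S(J-EJ)\,T\|^2\le C\,(v^2E\|T\|^2+v^4N^2).$$

**Proof:** A tilde denotes subtraction of the mean. By (G1), $E\|\tilde T\|^2\le N$. Define
$$U=\mathcal S(\tilde TT^T),\qquad V=\mathcal S(\tilde Tg^T),\qquad c_k=\operatorname{tr}(B_kJ),\qquad \beta_k=g^TB_kT .$$
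Skew-symmetry and integration by parts give
$$Ug=B(\beta)\tilde T=-VT,\qquad EV=\mathcal S(EJ),\qquad \operatorname{div}U=-\mathcal S(J)T+L(\tilde T)c .$$
Consequently
$$\mathcal S(J-EJ)T=\delta(\tilde U)+L(\tilde T)c+F,\tag{3.1}$$
where
$$F=-\tilde Ug-\mathcal S(EJ)T=\tilde VT+(EU)g .$$
Put $\ell=v^2E\|T\|^2+v^4N^2$, and note that $v^2N\le\ell$. We show that each term on the right of (3.1) has second moment at most $C\ell$.

By (G1) and part 3 of Lemma 2.1,
$$E\|\tilde U\|_F^2\le E\sum_j\|\partial_jU\|_F^2\le C\ell,\qquad E\|\tilde V\|_F^2\le2v^2\sigma^2E[\|g\|^2+\|\tilde T\|^2]\le C\ell.\tag{3.2}$$
So (G2) bounds the first term. For the second, (1.1) gives $\|c\|\le v\sqrt N$, and hence $E\|L(\tilde T)c\|^2\le v^4N^2$.

For the variance of $F$, differentiation gives
$$\nabla F=-B(\beta)J-\tilde U+\tilde VJ .$$
We have $\beta_k=\delta((B_kT)^T)+c_k$ and $\sum_k\|B_k\|_F^2\le\sigma^2N$. Thus (G2) yields
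$$E\|\beta\|^2\le2\sigma^2(E\|T\|^2+N)+2v^2N .$$
Since $\|B(\beta)\|_F\le v\|\beta\|$, it follows from (3.2) and (G1) that $E\|F-EF\|^2\le C\ell$.

It remains to bound $EF=E[\tilde V\tilde T]$. Fix a unit vector $u$. The vector $V^Tu=-L(g)L(u)^T\tilde T$ has Jacobian
$$-L(g)L(u)^TJ-B(L(u)^T\tilde T).$$
Lemma 2.1 gives $E\|L(g)L(u)^T\|_F^2\le v^2\sigma^2$, and (G1) gives $E\|L(u)^T\tilde T\|^2\le\sigma^2$. Applying (G1) once more, we find $E\|\tilde V^Tu\|^2\le4v^2\sigma^2$. Hence $|u^TEF|\le2v\sigma\sqrt N$, and so $\|EF\|^2\le C\ell$. ∎

### 3.2 An interpolating problem

In this subsection $A$ is smooth, $b=\sqrt N$ and $0<\tau\le1$. Let $Q^\circ$ be the second moment matrix of $x[W,0]$. By (2.1), $\operatorname{tr}Q^\circ\le CN$.

Take standard Gaussian vectors $g,g_1,g_2$, independent of each other and of $\xi$. Put
$$h=\tau g+\tau\mathcal S(Q^\circ)^{1/2}g_1 .$$
The covariance $H$ of $h$ satisfies $\operatorname{tr}H\le C\tau^2N$. For $0\le t\le1$, define
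$$x_t=x\big[\sqrt{1-t}\,W+\mathcal S(\bar\Theta_t),\ \ \mathcal S(\bar Q_t)^{1/2}g_2+h\big],$$
and let $R_t$ be the corresponding matrix $R$. The parameters are chosen to solve
$$\frac{d\bar Q_t}{dt}=Q_t:=E[x_tx_t^T],\qquad \frac{d\bar\Theta_t}{dt}=\Theta_t:=E[R_t],\qquad \bar Q_0=\bar\Theta_0=0.\tag{3.3}$$

The right-hand side of (3.3) is continuous when $\bar Q$ is symmetric positive semi-definite and $\bar\Theta\in\mathcal T$. Extend it by projection onto this closed convex set. By (2.1), $\operatorname{tr}Q_t\le C(N+\operatorname{tr}\bar Q_t)$, so the right-hand side has linear growth. Peano's theorem gives a $C^1$ solution on $[0,1]$. This solution stays in the set, because $Q_t$ is positive semi-definite and $0,\Theta_t\in\mathcal T$. Gronwall's inequality and (2.1) give
$$\operatorname{tr}\bar Q_t\le CN,\qquad E\|x_t\|^4\le CN^2.\tag{3.4}$$

Let $J_t$ be the Jacobian of $x_t$ with respect to $(\xi,g,g_1,g_2)$. Then
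$$J_t=-R_t\big(\sqrt{1-t}\,L(x_t),\ \tau I,\ \tau\mathcal S(Q^\circ)^{1/2},\ \mathcal S(\bar Q_t)^{1/2}\big).$$
By Lemma 2.1 and $v^2N\ge1$,
$$\|J_t\|^2\le v^2(\|x_t\|^2+CN).\tag{3.5}$$

**Lemma 3.2** *Let $f(x,g_1)$ be smooth with polynomially bounded derivatives. Then*
$$\Big|\frac d{dt}Ef(x_t,g_1)\Big|\le C\,\frac\eta\tau\,\sqrt N\,\big(E\|\nabla_xf(x_t,g_1)\|^2\big)^{1/2}.$$

**Proof:** Put $\varphi(P,p)=f(x[P,p],g_1)$, and let $\nabla$ denote differentiation in $p$. Then $\|\nabla\varphi\|\le\|\nabla_xf\|$. Let $\partial_k$ denote differentiation in $P$ in the direction $B_k$. Since $\partial_kx=-RB_kx$, we have
$$\partial_k\varphi=(B_kx)^T\nabla\varphi,\qquad \partial_k^2\varphi=(B_kx)^T\nabla^2\varphi\,(B_kx)-2(B_kRB_kx)^T\nabla\varphi .$$
Summing over $k$ gives
$$\tfrac12\sum_k\partial_k^2\varphi=\tfrac12\langle\mathcal S(xx^T),\nabla^2\varphi\rangle+(\mathcal S(R)x)^T\nabla\varphi .\tag{3.6}$$

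Conditionally on $(g,g_1)$, the argument $(P,p)$ is Gaussian, and its mean and covariance are $C^1$ in $t$. We differentiate the Gaussian expectation. The term $\sqrt{1-t}\,W$ contributes the negative of (3.6). The vector noise contributes $\frac12\langle\mathcal S(Q_t),\nabla^2\varphi\rangle$. The regularization contributes $(\mathcal S(\Theta_t)x_t)^T\nabla\varphi$. With $D=\mathcal S(x_tx_t^T-Q_t)$, we obtain
$$\frac d{dt}Ef(x_t,g_1)=-\tfrac12E\langle D,\nabla^2\varphi\rangle-E\big[(\mathcal S(R_t-\Theta_t)x_t)^T\nabla\varphi\big].\tag{3.7}$$
Let $E_g$ denote expectation over $g$ alone. We bound the first term of (3.7), and then split the second at $E_gR_t$.

(i) The matrix $D$ has mean zero. By part 3 of Lemma 2.1, (3.4) and (3.5), the squared Frobenius norms of all its Gaussian partial derivatives have expected sum at most
$$4v^2\sigma^2E[\|J_t\|^2\|x_t\|^2]\le Cv^4N^2 .$$
Apply (G1) in all variables and (G2) in $g$. This gives $E\|\delta(D)\|^2\le Cv^4N^2$, and hence
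$$|E\langle D,\nabla^2\varphi\rangle|=\tau^{-1}|E[\delta(D)^T\nabla\varphi]|\le C\tau^{-1}v^2N\,(E\|\nabla\varphi\|^2)^{1/2}.$$

(ii) With the other variables fixed, the map $g\mapsto x_t$ has Jacobian $-\tau R_t$. Lemma 3.1 and (3.4) give
$$\big(E\|\mathcal S(R_t-E_gR_t)x_t\|^2\big)^{1/2}\le C\tau^{-1}v^2N .$$

(iii) Put $\gamma=(\xi,g_1,g_2)$ and $F(\gamma)=E_gR_t=-\tau^{-1}E_g[x_tg^T]$. For every matrix $Y$, the Cauchy–Schwarz inequality gives
$$\|\nabla_\gamma\langle Y,F\rangle\|\le\rho(\gamma)\|Y\|_F,\qquad \rho(\gamma)^2:=\tau^{-2}E_g\|J_t\|^2 .$$
Let $\gamma'$ be an independent copy of $\gamma$, and let $G$ be an $N\times N$ matrix of independent standard normals. Given $\gamma$, the covariance of $\sum_j\gamma'_j\partial_jF(\gamma)$ is dominated by that of $\rho(\gamma)G$. So the latter matrix has the law of the former plus an independent centered Gaussian matrix. Jensen's inequality and (G3) give
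$$E\|\mathcal S(F-\Theta_t)\|^4\le(\pi/2)^4E[\rho^4]\;E\|\mathcal S(G)\|^4 .$$
By (3.4) and (3.5), $E[\rho^4]\le C(v^2N/\tau^2)^2$. Moreover,
$$E[\mathcal S(G)\mathcal S(G)^T]=E[\mathcal S(G)^T\mathcal S(G)]=\sum_{k,l}\langle B_k,B_l\rangle B_kB_l^T .$$
The Gram matrix of the $B_k$ has norm at most $v^2$, so this matrix has norm at most $v^2\sigma^2$. By (G4), $(E\|\mathcal S(F-\Theta_t)\|^4)^{1/4}\le C\eta/\tau$. Together with (3.4), this yields
$$\big(E\|\mathcal S(E_gR_t-\Theta_t)x_t\|^2\big)^{1/2}\le C\eta\sqrt N/\tau .$$

Since $v^2N\le C\eta\sqrt N$, inserting (i)–(iii) into (3.7) proves the lemma. ∎

### 3.3 The comparison theorem

**Theorem 3.1** *Under Assumption II, the vector $X$ of any solution of (2.2) satisfies*
$$d_1(x[W,0],X)\le C\eta^{1/6}b .$$

**Proof:** By Lemma 2.2, (2.4) and Corollary 2.1, it is enough to treat smooth $A$. Take $b=\sqrt N$. Both vectors have second moment at most $CN$, so we may assume $\eta\le1$. Choose
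$$\tau=\eta^{1/3},\qquad \epsilon=\eta/\tau=\eta^{2/3}.$$
We apply Lemma 3.2 to three kinds of test functions.

First, mollified 1-Lipschitz functions of $x$ give $d_1(x_0,x_1)\le C\epsilon\sqrt N$. Since $\|x_0-x[W,0]\|\le\|h\|$, we get
$$d_1(x[W,0],x_1)\le C(\tau+\epsilon)\sqrt N,\qquad \|Q_0-Q^\circ\|_*\le C\tau N.\tag{3.8}$$

Second, the functions $x^TYx$ with $\|Y\|\le1$ give
$$\|Q_t-Q_1\|_*\le C\epsilon N\quad\text{for all }t.\tag{3.9}$$

Third, we use $x^TYg_1$ with $\|Y\|_F\le1$. Since $E[x_tg_1^T]=-\tau\Theta_t\mathcal S(Q^\circ)^{1/2}$, we obtain
$$\|(\Theta_t-\Theta_1)\mathcal S(Q^\circ)^{1/2}\|_F\le C\epsilon\sqrt N/\tau\quad\text{for all }t.\tag{3.10}$$

At $t=1$ the random matrix has disappeared. The vector $x_1$ satisfies the hypotheses of Theorem 2.2 with
$$Q=\int_0^1Q_t\,dt,\qquad \Theta=\int_0^1\Theta_t\,dt,\qquad Q'=Q_1,\qquad \Theta'=\Theta_1 .$$
By (3.9), $r_1\le C\epsilon N$. By (3.8)–(3.10) and $\|\Theta-\Theta'\|\le1$,
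$$r_2^2\le\|(\Theta-\Theta')\mathcal S(Q^\circ)^{1/2}\|_F^2+\sigma^2\|Q_1-Q^\circ\|_*\le C(\epsilon^2/\tau^2+\epsilon+\tau)N .$$
Theorem 2.2 now gives
$$d_1(x_1,X)^2\le C(\epsilon^2/\tau^2+\sqrt\epsilon+\tau)N\le C\eta^{1/3}N .$$
Combining this with (3.8) completes the proof. ∎

Theorem 1.1 follows from Theorem 2.1, Corollary 2.1 and Theorem 3.1.

**Remark 3.1** Theorem 3.1 also covers the saddle point of
$$\min_z\max_w\ \phi(z)+w^TG(\omega)z-\psi(w),$$
where $\phi$ and $\psi$ are closed, proper and 1-strongly convex, and $G(\omega)$ is centered Gaussian. Take $A=\partial\phi\times\partial\psi$, and let $W$ have off-diagonal blocks $G^T$ and $-G$. The covariance of $G$ is restricted only through (1.1).

## 4 Robust solution

We return to the notation of Section 1, so that $X\in R^n$ solves (1.2). Let $x^*$ minimize the convex function $E\|z-X\|$ over $z\in K$.

**Corollary 4.1** *Let Assumption I hold and let $\eta\le1$. Put $\Delta=C_0\eta^{1/6}b$, where $C_0\ge1$ is the constant of Theorem 1.1. Then every $z\in K$ satisfies*
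$$\big|E\|z-x(\omega)\|-E\|z-X\|\big|\le\Delta,\qquad E\|x^*-x(\omega)\|\le E\|z-x(\omega)\|+2\Delta,$$
*and*
$$\mathcal P\big\{\|z-x(\omega)\|<\|x^*-x(\omega)\|-3\Delta\big\}\le C/\sqrt n .$$

**Proof:** The first inequality follows from Theorem 1.1, and it implies the second.

By (2.1), the function $\|z-x(\omega)\|-\|x^*-x(\omega)\|$ is locally Lipschitz in $\xi$, with gradient norm at most $2v\|x[W,0]\|$. By the Poincaré inequality its variance is at most $Cv^2b^2$. Its mean is at least $-2\Delta$. Chebyshev's inequality bounds the probability by $Cv^2\eta^{-1/3}\le C/\sqrt n$. ∎

The first inequality evaluates the robustness criterion of [8] for all decisions at once. The last one concerns the dominance measure of [8], with distance as the loss: no fixed decision is likely to beat $x^*$ by more than $3\Delta$.

The following example shows that the EV and ERM decisions can miss the optimum by a fixed fraction of $b$.

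**Example 4.1** Let $K=R^n$ and $\bar M=I$, and let $q$ be deterministic with $\|q\|=b$. Let $M(\omega)-I$ be skew-symmetric, with independent $\mathcal N(0,2/(n-1))$ entries above the diagonal. Then $\sigma^2=2$ and $v^2=4/(n-1)$.

The SC formulation is solved by $\Theta=\operatorname{diag}(I/2,0)$, which gives $\Lambda=I$ and $X=-(q+Z')/2$. Indeed, the leading block of $Q$ must satisfy $Q=(qq^T+\mathcal S(Q))/4$. This is a contraction in the nuclear norm, and its solution has trace $b^2/2$. Hence $\operatorname{Cov}X$ has trace $b^2/4$ and norm $O(b^2/n)$. By Corollary 4.1 and the Poincaré inequality,
$$E\|z-x(\omega)\|=\sqrt{\|z+q/2\|^2+b^2/4}+o(b).$$
The three decisions compare as follows. Here ERM minimizes $E\|M(\omega)z+q\|^2$.

| Formulation | Decision | Limit of $E\Vert z-x(\omega)\Vert/b$ |
|---|---|---|
| EV | $-q$ | $\sqrt2/2$ |
| ERM | $-q/3$ | $\sqrt{10}/6$ |
| SC | $-q/2$ | $1/2$ |

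For merely monotone problems, we obtain a comparison in the seminorm $\|z\|_{\bar M}=(z^T\bar Mz)^{1/2}$.

**Corollary 4.2** *Let $(M(\omega),q(\omega))$ be jointly Gaussian, with $M(\omega)$ almost surely positive semi-definite. Suppose that the problem has a measurable solution $x(\omega)$ almost surely. Define $b,\sigma,\eta$ as in Section 1. For $0<\epsilon\le1$, let $X_\epsilon$ be given by the SC formulation for the data $(M(\omega)+\epsilon I,q(\omega))/\epsilon$ with scale $b/\epsilon$. Then there is a coupling such that*
$$E\|x(\omega)-X_\epsilon\|_{\bar M}\le\tfrac12\sqrt\epsilon\,E\|x(\omega)\|+C_{\sigma,\epsilon}\|\bar M\|^{1/2}\eta^{1/6}b,$$
*where $C_{\sigma,\epsilon}$ depends only on $\sigma$ and $\epsilon$.*

**Proof:** The regularized data satisfy Assumption I, and satisfy (1.1) with $\sigma/\epsilon$ and $v/\epsilon$. Let $x_\epsilon(\omega)$ be their solution. Adding the two variational inequalities, and using that $M(\omega)-\bar M$ is skew-symmetric, gives
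$$\|x_\epsilon-x\|_{\bar M}^2\le\epsilon\,x_\epsilon^T(x-x_\epsilon)\le\epsilon\|x\|^2/4 .$$
Now apply Theorem 1.1 to $x_\epsilon(\omega)$. ∎

This corollary applies to the optimality system of a strongly convex quadratic program with almost surely feasible Gaussian constraints, a model of the type considered in [8, Section 3]. There the seminorm controls the whole primal solution.

Finally, the condition on $v$ in Theorem 1.1 is sharp up to the logarithm.

**Example 4.2** Let $K=R^n$ with $n=m+m^2$, and let $\gamma_j,\xi_{ji}$ $(1\le i,j\le m)$ be independent standard normals. Consider the system
$$u_j-\frac1{\sqrt m}\sum_i\xi_{ji}z_{ji}=\sqrt m\,\gamma_j,\qquad z_{ji}+\frac1{\sqrt m}\xi_{ji}u_j=0 .$$
Here $\bar M=I$ and $\bar q=0$, and Assumption I holds. Take $b=m$. Then $W$ has independent $\mathcal N(0,1/m)$ entries on the edges of a tree of maximal degree $m+1$. So we may take $\sigma^2=2$ and $v^2=2/m\le3/\sqrt n$.

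The solution satisfies
$$z_{ji}=-\frac{\xi_{ji}\gamma_j}{1+m^{-1}\sum_l\xi_{jl}^2}.$$
These variables have a common law, which converges in $d_1$ to the law of $\xi_{11}\gamma_1/2$. That law is not normal, and the normal laws, including point masses, form a closed set. Hence, for some $c_0>0$ and all large $m$, each $z_{ji}$ is at $d_1$-distance at least $c_0$ from every normal variable. For every Gaussian vector $X$ and every coupling,
$$E\|x(\omega)-X\|\ge\frac1m\sum_{j,i}E|z_{ji}-X_{ji}|\ge c_0b .$$
When $K=R^n$, the solution of (1.2) is Gaussian. Thus no choice of $\Lambda$, $\lambda$ and Gaussian $Z'$ approximates this problem within $o(b)$.

## 5 Final remark

For strongly monotone Gaussian problems with bounded noise level and $v^2\sqrt{n\log n}\to0$, uncertainty in the matrix is asymptotically equivalent to a deterministic regularization together with uncertainty in the constant term. The SC formulation determines both, and it gives a decision whose expected distance to the scenario solutions is minimal up to $o(b)$.

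The proof does not cover non-Gaussian data or problems in which only the mean is monotone. We have not optimized the exponent $1/6$ or the dependence on $\sigma$, and we make no claim about the cost of solving (1.3).
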